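\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LM}{\mathrm{LM}_T}
\newcommand{\Wy}{\mathrm{W}^y_T}
\newcommand{\Wx}{\mathrm{W}^x_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pto}{\stackrel{p}{\to}}

\title{Optimal and Adaptive Testing for Coefficient Randomness of Unknown Persistence in Predictive Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the random part of the slope in a predictive regression can be and still be detected. Nishi (2023b) obtained local rates for a Wald test and for Nyblom's LM test when this part is I(0) or I(1). We find the optimal rate among all tests for a class of linear coefficient processes that includes the I($d$) and mildly integrated ones. The coefficient may be correlated with the errors. The Wald and LM tests can both miss this rate by a power of the sample size $T$. This happens even in the I(0) case, where correlation with the predictor makes variation of order $T^{-1}$, rather than $T^{-3/4}$, detectable. One test with closed-form critical values attains the optimal rate for every $d\ge0$. Against autoregressive coefficients with an unknown root it loses an iterated logarithm, and we prove that this loss is unavoidable.
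\end{abstract}

\section{Introduction}

Evidence that valuation ratios or interest rates forecast stock returns changes from one sample period to another. A common explanation is that the slope of the predictive regression moves over time. Tests of this explanation have to deal with a nearly integrated predictor and with an unobserved slope whose persistence is unknown.

Georgiev et al.\ (2018) study the LM test of Nyblom (1989) in this setting. They show that it has local power against a near I(1) slope whose innovations have scale $\omega\asymp T^{-3/2}$. The work closest to ours is Nishi (2023b). Building on Lin and Ter\"asvirta (1999) and Nishi (2023a), he regresses squared residuals on the predictor and its square. His main theorem concerns an I(0) slope: the resulting Wald test has local power at $\omega\asymp T^{-3/4}$, and the LM test at $\omega\asymp T^{-1/2}$. For an I(1) slope the Wald rate is $T^{-5/4}$ and the ranking is reversed, so he proposes the sum and the product of the two statistics. He leaves I($d$) slopes aside and does not ask whether another test could have a better rate. His critical values come from subsampling, whose validity is supported numerically.

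We give four results that go beyond this. First, we construct a multiscale test that has the correct asymptotic level and is consistent whenever the Wald or the LM statistic diverges. If an I(0) slope is correlated with any current or past error, the test is consistent as soon as $T\omega\to\infty$. This improves the rate $T^{-3/4}$ for alternatives covered by Nishi's theorem.

Second, we find an explicit number $K_T$ that governs detection for slopes of general persistence. A consistent test exists if $K_T\to\infty$. Under normality, none exists otherwise.

Third, we obtain the corresponding number for the Wald and LM statistics taken together. For a slope with autoregressive root $1-T^{-1/2}$ they require $\omega\asymp T^{-1}$. The optimal rate is $T^{-9/8}$ if the slope is independent of the errors, and $T^{-5/4}$ if it is correlated with them.

Fourth, the multiscale test attains the optimal rate for all I($d$) slopes without knowledge of $d$ or of the correlation. For an unknown root $1-1/h$ it needs $K_T$ to exceed $\log\log\min(h,T/h)$ in order. A matching lower bound shows that this is the price of not knowing the root.

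Several ideas come from earlier work. Watson and Engle (1985) and Shively (1988) test against stationary AR(1) coefficients, and Elliott and M\"uller (2006) derive efficient tests against persistent variation. Dyadic multiscale tests and their iterated-logarithm cost go back to Spokoiny (1996); Guay et al.\ (2013) treat serial correlation in this way. Our last lower bound uses the second-moment method (Ingster and Suslina, 2003). The critical values come from mixtures of exponential supermartingales (de la Pe\~na et al., 2004; Delyon, 2009). The unknown mean slope is handled in the spirit of Dufour (1990) and Berger and Boos (1994). Our transition at $d=1/4$ parallels the threshold $H=3/4$ for mixed fractional Brownian motion (Cheridito, 2001). For that model, Chong et al.\ (2022) allow correlated components and Cai et al.\ (2026) study the critical case. To our knowledge, optimal rates for the present problem have not been obtained before.

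Section 2 defines the test and treats I(0) slopes. Section 3 derives the optimal rate, Section 4 studies adaptation, and Section 5 concludes. The proofs are in Appendix A.

\section{The Case of I(0) Random Coefficient}

\subsection{Model and assumptions}

We use the model for which Nishi (2023b) states his theorems:
\begin{equation}\label{model}
y_t=(\beta+\omega s_t)x_{t-1}+\eps_{y,t},\qquad x_t=(1+c_x/T)x_{t-1}+\eps_{x,t},\qquad t=1,\dots,T,
\end{equation}
with $x_0=0$. The constants $\beta$ and $c_x$ are unknown, and $\omega=\omega_T\ge0$. The null hypothesis is $\mathrm H_0:\omega=0$. A test is \emph{consistent} against a sequence of alternatives if its rejection probability tends to one.

\begin{asm}\label{a1}
(i) $\eps_t=(\eps_{y,t},\eps_{x,t})'$, $t\in\mathbb Z$, is a stationary and ergodic martingale difference sequence (m.d.s.) for a filtration $\mathcal F_t$. It has finite fourth moments and a positive definite covariance matrix $\Omega$.

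(ii) $\E[\eps_{y,t}\eps_t|\mathcal F_{t-1}]$ is nonrandom, and $\eps_{y,t}^2$ and $\eps_{y,t}\eps_{x,t}$ have positive variances.
\end{asm}

\begin{asm}\label{a2}
$(\eps_t,s_t)$ is stationary and ergodic, $s_t$ is $\mathcal F_t$-measurable, $\E s_t=0$, $\E s_t^2=1$ and $\E s_t^4<\infty$.
\end{asm}

No mixing rate is imposed, and $\eps_{x,t}$ may be conditionally heteroskedastic.

\subsection{The multiscale test and its asymptotic behavior}

Let $z_t(b)=y_t-bx_{t-1}$, let $\hat\beta$ be the OLS estimator, and put $\hat z_t=z_t(\hat\beta)$, $\hat\sigma_y^2=T^{-1}\sum\hat z_t^2$ and $\hat\sigma_x^2=T^{-1}\sum(\Delta x_t)^2$. Nishi's statistic $\Wy$ is the Wald statistic for the two slopes in the regression of $\hat z_t^2$ on $(1,x_{t-1},x_{t-1}^2)$. Let $\Wx$ be the same statistic with regressand $\hat z_t\Delta x_t$. Define
\[
\hat X_t=\frac{x_{t-1}}{\hat\sigma_x\sqrt T},\qquad \tilde z_t(b)=\frac{z_t(b)}{\hat\sigma_y},\qquad N_n(b)=\frac1{\sqrt T}\sum_{t\le n}\hat X_t\tilde z_t(b),\qquad \hat Q=\frac1T\sum_t\hat X_t^2 .
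\]
Nyblom's statistic is then $\LM=(T\hat Q)^{-1}\sum_{n=1}^TN_n(\hat\beta)^2$.

The Wald statistic uses products of residuals at lag zero, while the LM statistic spreads its weight over lags of order $T$. We add the scales in between, as well as products of residuals with past predictor innovations.

A \emph{filter} is a nonrandom vector $a=(a_0,\dots,a_{T-1})$, extended by zeros. It acts by $(a*u)_t=\sum_{k=0}^{t-1}a_ku_{t-k}$. We write $e_k$ for the unit vector at lag $k$. A \emph{dictionary} $\mathcal A_T$ is a finite family of filters with $a_0=0$ and $\|a\|_2=1$, carrying weights $\pi_a>0$ with $\sum\pi_a\le1$. The \emph{standard dictionary} has three groups, each of total weight $1/3$:
\begin{itemize}
\item the single lags $e_k$, $1\le k<T$, with weights proportional to $k^{-2}$;
\item the windows $a^{(j)}_k=2^{-j/2}1\{1\le k\le2^j\}$, $0\le j\le j_T=\lfloor\log_2(T-1)\rfloor$, with weights proportional to $(1+\min(j,j_T-j))^{-2}$;
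\item the single filter $a^*$ with $a_k^*$ proportional to $k^{-1/2}$ for $1\le k<T$.
\end{itemize}
For $a\in\mathcal A_T$, take the instruments $Z_{1,t}=\hat X_t(a*\tilde z(b))_t$, $Z_{2,t}=\hat X_t^2(a*\tilde z(b))_t$ and $Z_{3,t}=\hat X_t(a*\Delta x)_t/\hat\sigma_x$, and set
\[
M_i(a,b)=\frac1{\sqrt T}\sum_tZ_{i,t}\tilde z_t(b),\qquad V_i(a,b)=\frac1T\sum_tZ_{i,t}^2\,\frac{\tilde z_t(b)^2+2}{3}.
\]
Fix a level $\alpha\in(0,1)$ and any constants $\kappa>0$ and $\lambda>1$. Let $\hat G$ be the sample second-moment matrix of $(1,\hat X_t,\hat X_t^2)'$, and define
\[
\tau(V,\alpha')=(\kappa+V)\log\frac{1+V/\kappa}{\alpha'^2},\qquad c_T=\lambda\bigl(1+\kappa\|\hat G^{-1}\|_\op\bigr)\log\frac{\det(I+\hat G/\kappa)}{(\alpha/4)^2}.
\]
The constant slopes that are compatible with the data form the set
\[
\mathcal B_T=\Bigl\{b:\ \max_{n\le T}N_n(b)^2\le\lambda\tau\bigl(\hat Q,\tfrac\alpha4\bigr),\quad M_i(a,b)^2\le\lambda\tau\bigl(V_i(a,b),\tfrac{\alpha\pi_a}{12}\bigr)\text{ for all }a\in\mathcal A_T,\ i\le3\Bigr\}.
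\]
The \emph{multiscale (MS) test} rejects $\mathrm H_0$ if $\mathcal B_T$ is empty or $\max(\Wy,\Wx)>c_T$.

\begin{thm}\label{t1}
Under Assumption \ref{a1}, the following hold for every sequence of dictionaries.

(i) Under $\mathrm H_0$, the rejection probability of the MS test is at most $\alpha+o(1)$.

(ii) There is $C_T=O_p(1)$, a function of the predictor alone, such that the MS test rejects whenever $\Wy+\LM>C_T$.
\end{thm}

By (ii), the MS test is consistent whenever the Wald, LM, Sum or Product statistic of Nishi (2023b) diverges.

\begin{rem}\rm
Nishi assumes that $\E[\eps_{y,t}^2|\mathcal F_{t-1}]$ is constant, but not that $\E[\eps_{y,t}\eps_{x,t}|\mathcal F_{t-1}]$ is. In Theorem \ref{t1}, the conditions on $\eps_{y,t}\eps_{x,t}$ serve only for $\Wx$. If that statistic is dropped, the theorem holds under his Assumption 1.
\end{rem}

\begin{thm}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\E[s_t\eps_{t-k}]\ne0$ for some $k\ge0$. Then the MS test with the standard dictionary is consistent whenever $T\omega\to\infty$.
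\end{thm}

When $s_t$ is correlated with $\eps_{y,t}$ itself, the rate $T^{-1}$ is already suggested by Nishi's limit distribution. The Wald statistic does not exploit the other correlations. For example, take i.i.d.\ normal errors with unit variances and $s_t=(w_t+\eps_{x,t-1})/\sqrt2$, where $w_t$ is an independent standard normal sequence. His Theorem 1 applies and gives the rates $T^{-3/4}$ and $T^{-1/2}$, whereas Theorem \ref{t2} gives $T^{-1}$. Theorem \ref{t3}(i) below, applied to an i.i.d.\ slope, shows that the condition $T\omega\to\infty$ cannot be weakened in general.

\section{The Case of Random Coefficient with General Persistence}

\subsection{Model and assumptions}

For a filter $\psi$, write $\|\psi\|_*=\|\psi\|_1+\max_kk|\psi_k|$. We now replace Assumption \ref{a2} by the following.

\begin{asm}\label{a3}
(i) $s_t=(\psi*\eps_\beta)_t$, where the filter $\psi\neq0$ may depend on $T$ and satisfies $\|\psi\|_*\le C_\psi|\sum_k\psi_k|$ for a constant $C_\psi$.

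(ii) $\eps_{\beta,t}=w_t+\varrho'\eps_t$, where $\varrho=\varrho_T\in\mathbb R^2$ is bounded. The sequence $w_t$ is i.i.d.\ and independent of $(\eps_t)$, with mean zero, unit variance and a finite fourth moment.
\end{asm}

Part (i) holds with $C_\psi=2$ for every nonnegative nonincreasing filter. This includes AR(1) processes with any roots in $[0,1]$, whatever their dependence on $T$. It also holds for local-to-unity processes and for $(1-L)^{-d}$ with any $d\ge0$. The vector $\varrho$ measures the endogeneity of the slope. The covariances of $\eps_{\beta,t}$ with the errors are $(\sigma_{y\beta},\sigma_{x\beta})'=\Omega\varrho$.

\subsection{The optimal rate}

Put $\phi=\sqrt T\omega\psi$, $\gamma_k=\sum_l\phi_l\phi_{l+k}$ for $k\ge0$, and $L_T=|\sum_k\phi_k|$. Define
\begin{equation}\label{K}
K_T=T\bigl(|\varrho|^2\|\phi\|_2^2+\|\gamma\|_2^2\bigr),\qquad K_T(a)=T\bigl(|\varrho|^2\ip a\phi^2+\ip a\gamma^2\bigr).
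\end{equation}
The first term of $K_T$ measures the covariance between the slope and the errors. The second measures the autocovariance of the slope. The number $K_T(a)$ is the part of this signal that is seen through $a$.

\begin{thm}\label{t3}
Let Assumptions \ref{a1} and \ref{a3} hold.

(i) Suppose that $(\eps_t,w_t)$ is i.i.d.\ normal. Then every test of level $\alpha$, even one that uses the true $\beta$, $c_x$, $\Omega$, $\varrho$ and $\phi$, has power at most
\[
\min\Bigl\{\alpha+C\sqrt{K_T},\ 1-\exp\Bigl(-\frac{CK_T+1}{1-\alpha}\Bigr)\Bigr\},
\]
where $C$ depends only on $c_x$, $\Omega$ and $\sup_T|\varrho|$.

(ii) For any sequence of dictionaries, the MS test is consistent if
\[
D_T:=L_T^4+K_T(e_0)+\max_{a\in\mathcal A_T}\frac{K_T(a)}{\log(3/\pi_a)}\to\infty .
\]

(iii) Let the dictionary consist of the normalized versions of $(0,\psi_1,\psi_2,\dots)$ and $(0,\gamma_1,\gamma_2,\dots)$, with weights $1/2$ and with a zero vector replaced by $e_1$. Then the MS test is consistent if $K_T\to\infty$.
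\end{thm}

In the normal model, a consistent test therefore exists if and only if $K_T\to\infty$. No test has nontrivial power if $K_T\to0$. Table \ref{tab} solves $K_T\asymp1$ for $\omega$; the calculations are in the proof of Theorem \ref{t5}. The known rates $T^{-3/4}$ for an exogenous I(0) slope and $T^{-3/2}$ for an I(1) slope are optimal. In the I(0) case, the two terms of $K_T$ are both of order one when $\omega\asymp T^{-3/4}$ and $|\varrho|\asymp T^{-1/4}$. So the localization of the correlation that Nishi adopts for technical reasons is the point at which the optimal rate begins to improve.

\subsection{The Wald and LM tests}

The next theorem gives the joint rate of the two earlier statistics at every degree of persistence.

\begin{thm}\label{t4}
Let Assumptions \ref{a1} and \ref{a3} hold, and put $K_T^S=L_T^4+T(\sigma_{y\beta}^2\phi_0^2+\gamma_0^2)$.

(i) If $K_T^S\to\infty$, then $\Wy+\LM\pto\infty$.

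(ii) If $K_T^S\to0$, then $\Wy$ and $\LM$ differ by $o_p(1)$ from the values they take with the same errors and $\omega=0$.
\end{thm}

Under (ii), the Sum and Product statistics also have their null limits. The last column of Table \ref{tab} shows the resulting rates.

\begin{table}[ht]
\centering
\caption{Order of $\omega$ at which $K_T\asymp1$ (optimal rate) and $K_T^S\asymp1$ (Sum statistic)}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
$s_t$&Optimal, $\varrho=0$&Optimal, fixed $\varrho\ne0$&Sum, $\sigma_{y\beta}=0$\\\hline
I($d$), $0\le d<1/4$&$T^{-3/4}$&$T^{-1}$&$T^{-3/4}$\\
I($1/4$)&$T^{-3/4}(\log T)^{-1/4}$&$T^{-1}$&$T^{-3/4}$\\
I($d$), $1/4<d<1/2$&$T^{-1/2-d}$&$T^{-1}$&$T^{-1/2-d}$\\
I($1/2$)&$T^{-1}$&$T^{-1}(\log T)^{-1/2}$&$T^{-1}$\\
I($d$), $d>1/2$&$T^{-1/2-d}$&$T^{-1/2-d}$&$T^{-1/2-d}$\\
Root $1-1/h$, $1\le h\le T$&$(Th)^{-3/4}$&$T^{-1}h^{-1/2}$&$\min(T^{-3/4}h^{-1/2},T^{-1/2}h^{-1})$\\\hline
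\end{tabular}

\smallskip
{\footnotesize For fixed $\sigma_{y\beta}\ne0$, each entry of the last column is replaced by its minimum with $T^{-1}$.}
\end{table}

\section{The Case of Unknown Persistence}

The dictionary in Theorem \ref{t3}(iii) depends on $\psi$. The standard dictionary does not, and it loses little or nothing.

\begin{thm}\label{t5}
Under Assumptions \ref{a1} and \ref{a3}, the MS test with the standard dictionary is consistent in each of the following cases.

(i) $K_T\to\infty$ and the slope is I($d$) for a fixed $d\ge0$. By this we mean that $\psi_k$, $k<T$, does not depend on $T$, with $\psi_k\asymp(k+1)^{d-1}$ if $d>0$, and with $\psi_0\ne0$ and $\sup_T\|\psi\|_1<\infty$ if $d=0$.

(ii) $\psi_k=(1-1/h)^k$ with $h=h_T\in[1,T]$, and $K_T/\log\log(16\min(h,T/h))\to\infty$.

(iii) $\psi$ is any nonnegative nonincreasing filter, and $K_T/\sqrt{\log T\log\log T}\to\infty$.
\end{thm}

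Part (i) includes the logarithmic gains at $d=1/4$ and $d=1/2$, both of which are captured by $a^*$. We do not claim that the factor in (iii) is sharp. The factor in (ii) is bounded in the I(0) and near I(1) cases. The next theorem shows that its order cannot be reduced uniformly as $h$ moves away from either of them.

\begin{thm}\label{t6}
Let Assumptions \ref{a1} and \ref{a3} hold with i.i.d.\ normal $(\eps_t,w_t)$. Let $H=H_T\to\infty$ with $H\le\sqrt T$, and let $\mathcal H_T$ be $[\sqrt H,H]$ or $[T/H,T/\sqrt H]$. Let $k_T=o(\log\log H)$. For $h\in\mathcal H_T$, let $P_h$ be the alternative with $\psi_k=(1-1/h)^k$ and with $\omega$ chosen so that $K_T=k_T$. Then every test of asymptotic level $\alpha$ satisfies
\[
\limsup_{T\to\infty}\ \inf_{h\in\mathcal H_T}P_h(\text{reject})\le\alpha .
\]
\end{thm}

\section{Conclusion}

The detectability of a random slope is governed by the number $K_T$, which depends on both its persistence and its endogeneity. The Wald and LM statistics can miss the resulting rate by a power of $T$. The MS test attains it for every I($d$) slope and pays the smallest possible price, in order, for an unknown autoregressive root.

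These results concern rates, not exact local power. The critical values are conservative, and we have not studied finite-sample performance. Sharper calibration, and extensions to an intercept and to heteroskedastic $\eps_{y,t}$, would be useful for empirical work.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

Cai, C., Shang, Y., Xiao, W. and Zhang, C. (2026). Boundary inference for mixed fractional models under high-frequency observation: critical LAN and score tests at $H=3/4$. arXiv:2603.22888.

Cheridito, P. (2001). Mixed fractional Brownian motion. \emph{Bernoulli} 7, 913--934.

Chong, C. H., Delerue, T. and Mies, F. (2022). Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464.

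de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability} 32, 1902--1933.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electronic Journal of Probability} 14, 752--779.

Dufour, J.-M. (1990). Exact tests and confidence sets in linear regressions with autocorrelated errors. \emph{Econometrica} 58, 475--494.

Elliott, G. and M\"uller, U. K. (2006). Efficient tests for general persistent time variation in regression coefficients. \emph{Review of Economic Studies} 73, 907--940.

Georgiev, I., Harvey, D. I., Leybourne, S. J. and Taylor, A. M. R. (2018). Testing for parameter instability in predictive regression models. \emph{Journal of Econometrics} 204, 101--118.

Guay, A., Guerre, E. and Lazarov\'a, \v S. (2013). Robust adaptive rate-optimal testing for the white noise hypothesis. \emph{Journal of Econometrics} 176, 134--145.

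Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Lin, C.-F. J. and Ter\"asvirta, T. (1999). Testing parameter constancy in linear models against stochastic stationary parameters. \emph{Journal of Econometrics} 90, 193--213.

Nishi, M. (2023a). Testing for coefficient randomness in local-to-unity autoregressions. arXiv:2301.04853.

Nishi, M. (2023b). Testing for stationary or persistent coefficient randomness in predictive regressions. arXiv:2309.04926.

Nyblom, J. (1989). Testing for the constancy of parameters over time. \emph{Journal of the American Statistical Association} 84, 223--230.

Shively, T. S. (1988). An analysis of tests for regression coefficient stability. \emph{Journal of Econometrics} 39, 367--386.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Annals of Statistics} 24, 2477--2498.

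Titchmarsh, E. C. (1926). The zeros of certain integral functions. \emph{Proceedings of the London Mathematical Society} 25, 283--302.

Watson, M. W. and Engle, R. F. (1985). Testing for regression coefficient stability with a stationary AR(1) alternative. \emph{Review of Economics and Statistics} 67, 341--346.

}

\section*{Appendix A: Proofs of the Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The statistics are scale invariant, and rescaling changes $\omega$ and $\varrho$ by constant factors. We therefore give both errors unit variance and denote their covariance by $\sigma_{xy}$. Under $\mathrm H_0$ and under Assumption \ref{a3}, $\mathcal F_t$ is taken to be the natural filtration of $\eps_t$ and of $(\eps_t,w_t)$, respectively. When proving consistency we pass to subsequences freely, since it is enough that every subsequence has a further one along which the claim holds.

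Put $X_t=x_{t-1}/\sqrt T$, $Q_p=T^{-1}\sum X_t^p$, $G=(Q_{p+q})_{p,q=0}^2$ and $\tilde G=(Q_{p+q}-Q_pQ_q)_{p,q=1}^2$. With $\delta=\sqrt T(b-\beta)$,
\begin{equation}\label{basic}
z_t(b)=\eps_{y,t}+\sqrt T\omega X_ts_t-\delta X_t,\quad \Delta x_t=\eps_{x,t}+\frac{c_xX_t}{\sqrt T},\quad T(\hat\beta-\beta)=\frac{\sum X_tz_t(\beta)}{\sqrt TQ_2}.
\end{equation}

\begin{lem}\label{l1}
(i) $X_{\lceil Tr\rceil}\Rightarrow J(r)$, an Ornstein--Uhlenbeck process, and $\hat\sigma_x\pto1$. Moreover $\max|X_t|$, $G^{-1}$, $\tilde G^{-1}$ and $c_T$ are $O_p(1)$, and $\sup_{b\in\mathcal B_T}T|b-\hat\beta|=O_p(\hat\sigma_y)$.

(ii) If $q_t$ is stationary, ergodic and integrable, then $T^{-1}\sum X_t^pq_t=Q_p\E q_1+o_p(1)$. If $q_t$ is an m.d.s.\ with bounded variances, then $\sum X_t^pq_t=O_p(\sqrt T)$.
\end{lem}

\begin{proof}
(i) The convergence follows from the martingale functional central limit theorem. The limit of $G$ is almost surely positive definite because $J$ takes infinitely many values, and $\tilde G$ is a Schur complement in $G$. The last claim follows from $N_T(b)=T(\hat\beta-b)Q_2/(\hat\sigma_x\hat\sigma_y)$.

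(ii) Replace $X_t^p$ by its first value on each of $m$ equal blocks and apply the $L^1$ ergodic theorem on each block. The error is at most a modulus of continuity of $X^p$ times $T^{-1}\sum|q_t-\E q_1|$. It vanishes in probability as $T\to\infty$ and then $m\to\infty$. For the second claim, truncate the predictable weight $X_t^p$ and compute the variance.
\end{proof}

The next lemma is the mixture form of an inequality of Delyon (2009). We include its short proof.

\begin{lem}\label{l2}
Let $u_t$ be a square integrable m.d.s.\ and $Z_t$ a predictable vector. Put $M_n=\sum_{t\le n}Z_tu_t$ and $V_n=\sum_{t\le n}Z_tZ_t'(u_t^2+2\E[u_t^2|\mathcal F_{t-1}])/3$. With probability at least $1-\alpha'$,
\[
M_n'(\kappa I+V_n)^{-1}M_n\le\log\{\det(I+V_n/\kappa)/\alpha'^2\}\quad\text{for all }n.
\]
\end{lem}

\begin{proof}
The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Hence $\exp(x-x^2/6)\le1+x+x^2/3$ on $\mathbb R$. It follows that $\exp(\vartheta'M_n-\vartheta'V_n\vartheta/2)$ is a supermartingale for every $\vartheta$. Integrating over $\vartheta\sim N(0,I/\kappa)$ gives the supermartingale $\det(I+V_n/\kappa)^{-1/2}\exp\{M_n'(\kappa I+V_n)^{-1}M_n/2\}$, which starts at one. It ever exceeds $1/\alpha'$ with probability at most $\alpha'$.
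\end{proof}

The components of the test are expressed through
\[
Y_p(a,b)=\frac1{\sqrt T}\sum_tX_t^p\{z_t(b)(a*z(b))_t-a_0\},\qquad Y_p^x(a,b)=\frac1{\sqrt T}\sum_tX_t^p\{z_t(b)(a*\Delta x)_t-a_0\sigma_{xy}\}.
\]
Up to powers of $\hat\sigma_x$ and $\hat\sigma_y$, the statistics $M_1,M_2,M_3$ equal $Y_1,Y_2,Y_1^x$. Also,
\begin{equation}\label{wald}
\Wy=\zeta'\tilde G^{-1}\zeta/\hat v,\qquad \zeta_p=Y_p(e_0,\hat\beta)-Q_pY_0(e_0,\hat\beta),\quad p=1,2,
\end{equation}
where the residual variance $\hat v$ is at most $v_y:=T^{-1}\sum\hat z_t^4$. The same holds for $\Wx$ with $Y^x_p$ and $v_x:=T^{-1}\sum\hat z_t^2(\Delta x_t)^2$.

\begin{lem}\label{l3}
Suppose that for $p=0,1,2$,
\begin{equation}\label{form}
|Y_p(a,b)-\theta_1Q_{p+1}-\theta_2Q_{p+2}|\le R,\qquad |Y_p^x(a,b)-\theta_3Q_{p+1}|\le R^x .
\end{equation}
Then, for a random variable $\bar C=O_p(1)$ that depends only on the predictor,
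\[
|\theta_1|+|\theta_2|\le\bar C(|Y_1|+|Y_2|+R),\qquad|\theta_3|\le\bar C(|Y_1^x|+R^x).
\]
If $(a,b)=(e_0,\hat\beta)$, then also $|\theta_1|+|\theta_2|\le\bar C(\sqrt{v_y\Wy}+R)$ and $|\theta_3|\le\bar C(\sqrt{v_x\Wx}+R^x)$.
\end{lem}

\begin{proof}
For the first two bounds, invert the principal submatrices $(Q_{p+q})_{p,q=1}^2$ and $Q_2$ of $G$. For the third, note that $\zeta$ in \eqref{wald} equals $\tilde G(\theta_1,\theta_2)'$ up to an error $O_p(1)R$. The fourth follows in the same way with $\tilde G(\theta_3,0)'$.
\end{proof}

The following lemma is the main technical step. It moves the persistent weights to the dates of the innovations, uniformly over all filters. The matrix of the map $u\mapsto a*u$ is written $A$, and that of $u\mapsto\phi*u$ is written $\Phi$. Thus $\|A\|_\op\le\|a\|_1\le\sqrt T\|a\|_2$ and $\|A\|_F\le\sqrt T\|a\|_2$. Let
\[
\mathcal E_B=\Bigl\{\max_{t\le T}|X_t|\le B,\ T^{-1}\sum\eps_{x,t}^4\le B\Bigr\},\qquad\E_B[\,\cdot\,]=\E[\,\cdot\,1_{\mathcal E_B}].
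\]
We have $\liminf_TP(\mathcal E_B)\to1$ as $B\to\infty$.

\begin{lem}\label{l4}
Let $\xi_t$ and $\tilde\xi_t$ be m.d.s.\ with uniformly bounded fourth moments, and let $p,q\in\{0,1,2,3\}$. For arbitrary filters $a,\phi,\chi$ with $\|a\|_2=1$, put $u_t=X_t^p(\phi*\xi)_t$ and $\tilde u_t=X_t^q(\chi*\tilde\xi)_t$. The following bounds hold with $C$ depending on $B$ but not on $T$, $n$ or the filters.

(i) $\E_B\bigl[(\sum_{t\le n}u_t)^2+\|Au\|_2^2+\|A'u\|_2^2\bigr]\le CT\|\phi\|_*^2$. Also, $T^{-1}\sum(Au)_t^4=O_p(\|\phi\|_*^4)$.

(ii) With $\Gamma=\sum_{k,l\ge0}a_k\chi_l\phi_{k+l}$,
\[
\E_B\Bigl|u'A\tilde u-\Gamma\sum_tX_t^{p+q}\xi_t\tilde\xi_t\Bigr|\le C\sqrt T\|\phi\|_*\|\chi\|_* .
\]
\end{lem}

\begin{proof}
Choose a smooth, compactly supported $f$ with $f(x)=x^p$ on $[-B,B]$. Then $U_t=f(X_t)\xi_t$ is an m.d.s.\ with bounded fourth moments. We first show that, on $\mathcal E_B$,
\begin{equation}\label{commute}
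u=\Phi U+r,\qquad\text{with}\quad\E_B\|r\|_2^2\le C\|\phi\|_*^2 .
\end{equation}
Let $S_{t,i}=\sum_{j\le i}\phi_{t-j}\xi_j$. By Burkholder's inequality,
\begin{equation}\label{S}
\sum_{i<t}(\E S_{t,i}^4)^{1/2}\le C\sum_kk\phi_k^2\le C\|\phi\|_*^2 .
\end{equation}
Summation by parts gives
\[
r_t=\sum_{j\le t}\phi_{t-j}\{f(X_t)-f(X_j)\}\xi_j=\sum_{i<t}\{f(X_{i+1})-f(X_i)\}S_{t,i}.
\]
On $\mathcal E_B$, the last increment equals $T^{-1/2}f'(X_i)\eps_{x,i}+T^{-1}d_i$ with $|d_i|\le C(1+\eps_{x,i}^2)$. Therefore
\[
r_t=\frac1{\sqrt T}\sum_{i<t}f'(X_i)\eps_{x,i}S_{t,i-1}+\frac1{\sqrt T}\sum_{i<t}\phi_{t-i}f'(X_i)\eps_{x,i}\xi_i+\frac1T\sum_{i<t}d_iS_{t,i}.
\]
Each term has second moment at most $C\|\phi\|_*^2/T$ on $\mathcal E_B$. For the first, use martingale orthogonality, the Cauchy--Schwarz inequality and \eqref{S}. For the second, use Minkowski's inequality. The square of the third is at most $(T^{-1}\sum d_i^2)(T^{-1}\sum_{i<t}S_{t,i}^2)$, and the first factor is bounded on $\mathcal E_B$. Summing over $t$ proves \eqref{commute}.

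(i) Both $\|A\Phi\|_F$ and $\|A'\Phi\|_F$ are at most $\sqrt T\|\phi\|_1$. So is the Euclidean norm of the sum of the first $n$ rows of $\Phi$. Since the $U_t$ are orthogonal, the first bound holds with $\Phi U$ in place of $u$. The remainder $r$ contributes at most $CT\|r\|_2^2$. Next, every row of $A\Phi$ has norm at most $\|\phi\|_1$, so $\E(A\Phi U)_t^4\le C\|\phi\|_1^4$. Together with $|(Ar)_t|\le\|r\|_2$, this gives the second bound.

(ii) Write $\tilde u=\tilde\Phi\tilde U+\tilde r$ as in \eqref{commute}, where $\tilde\Phi$ is the matrix of $\chi$. The terms of $u'A\tilde u$ that contain a remainder are bounded by
\begin{equation}\label{cross}
\|r\|_2\|A\tilde\Phi\tilde U\|_2+\|A'\Phi U\|_2\|\tilde r\|_2+\sqrt T\|r\|_2\|\tilde r\|_2 ,
\end{equation}
which has the required order. The main term is $U'F\tilde U$, where $F=\Phi'A\tilde\Phi$ and $\|F\|_F\le\sqrt T\|\phi\|_1\|\chi\|_1$. Orthogonality and Burkholder's inequality give
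\[
\E\Bigl(\sum_iU_i\sum_{j<i}F_{ij}\tilde U_j\Bigr)^2\le C\|F\|_F^2,
\]
and the part with $i<j$ is handled symmetrically. Finally, put $g_n=\sum_{k+l=n}a_k\chi_l$. Then $F_{ii}=\sum_{n\le T-i}\phi_ng_n$ and $\Gamma=\sum_n\phi_ng_n$. Hence
\[
\sum_i|F_{ii}-\Gamma|\le\sum_nn|\phi_n||g_n|\le\|\phi\|_*\sqrt T\|\chi\|_1 .
\]
Since $U_i\tilde U_i=X_i^{p+q}\xi_i\tilde\xi_i$ on $\mathcal E_B$, the claim follows.
\end{proof}

\begin{lem}\label{l5}
Let Assumptions \ref{a1} and \ref{a3} hold, and put $\nu=1+\|\phi\|_*$. Then $T(\hat\beta-\beta)=O_p(\nu)$. Let $a=a_T$ be $e_0$, or a filter with $a_0=0$ and $\|a\|_2=1$. Define $\theta\in\mathbb R^3$ by
\[
\theta_1=\sqrt T\sigma_{y\beta}(\ip a\phi+a_0\phi_0),\qquad\theta_2=\sqrt T(1+\varrho'\Omega\varrho)\ip a\gamma,\qquad\theta_3=\sqrt T\sigma_{x\beta}\ip a\phi,
\]
so that $|\theta|^2\asymp K_T(a)$. Uniformly over any set of $b$ on which $T|b-\beta|$ is bounded by an $O_p(\nu)$ variable, \eqref{form} holds with
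\[
R=o_p(|\theta_2|)+O_p(\nu^2),\qquad R^x=o_p(|\theta|)+O_p(\nu^2).
\]
On the same set, $T^{-1}\sum(a*z(b))_t^4=O_p(\nu^4)$. Also, $T^{-1}\sum(a*\Delta x)_t^4=O_p(1)$.
\end{lem}

\begin{proof}
Here $z_t(b)=\eps_{y,t}+X_t(\phi*\eps_\beta)_t-\delta X_t$. The bound on $\hat\beta$ follows from \eqref{basic} and Lemma \ref{l4}(i). The vectors $(\delta X_t^{p+1})_t$ and $(c_xX_t/\sqrt T)_t$ have Euclidean norms $O_p(\nu)$ and $O_p(1)$, so they can be treated like $r$ in the preceding proof. This gives the fourth-moment bounds. As in \eqref{cross}, it also shows that these vectors contribute $O_p(\nu^2)$ to $Y_p$ and $Y_p^x$.

Apply Lemma \ref{l4}(ii) to the other terms, with filters $e_0$ and $\phi$. Up to $O_p(\nu^2)$,
\begin{align*}
Y_p&=\frac1{\sqrt T}\sum_t\bigl\{a_0X_t^p(\eps_{y,t}^2-1)+(\ip a\phi+a_0\phi_0)X_t^{p+1}\eps_{\beta,t}\eps_{y,t}+\ip a\gamma X_t^{p+2}\eps_{\beta,t}^2\bigr\},\\
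Y_p^x&=\frac1{\sqrt T}\sum_t\bigl\{a_0X_t^p(\eps_{y,t}\eps_{x,t}-\sigma_{xy})+\ip a\phi X_t^{p+1}(w_t+\varrho'\eps_t)\eps_{x,t}\bigr\}.
\end{align*}
The sequences $\eps_{y,t}^2-1$, $\eps_{y,t}\eps_{x,t}-\sigma_{xy}$, $\eps_{\beta,t}\eps_{y,t}-\sigma_{y\beta}$ and $w_t\eps_{x,t}$ are m.d.s.\ and contribute $O_p(\nu)$. For the remaining terms, expand in $\varrho$ and use the ergodic part of Lemma \ref{l1}(ii). The errors are $o_p(|\theta_2|)$ and $o_p(\sqrt T|\varrho||\ip a\phi|)=o_p(|\theta|)$.
\end{proof}

The errors in Lemma \ref{l5} are large when $L_T$ is large. The LM statistic covers that case.

\begin{lem}\label{l6}
Under Assumptions \ref{a1} and \ref{a3}, if $L_T/(1+\|\phi\|_2)\to\infty$, then $\LM\pto\infty$.
\end{lem}

\begin{proof}
Let $\bar r=\sum(t/T)X_t^2/\sum X_t^2$ and $\Pi=T^{-1/2}\sum(t/T-\bar r)X_tz_t(\beta)$. Since $\sum X_t\hat z_t=0$, the average over $n$ of $T^{-1/2}\sum_{t\le n}X_t\hat z_t$ is $-\Pi$. Jensen's inequality gives $\LM\ge\Pi^2/(\hat\sigma_y^2Q_2)$. Also $\hat\sigma_y^2\le T^{-1}\sum z_t(\beta)^2=O_p(1+\|\phi\|_2^2)$. It is thus enough to show that $L_T/|\Pi|=O_p(1)$.

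Put $\bar\phi=\phi/\sum_k\phi_k$ and $g_t=(t/T-\bar r)X_t^2$. Given $(\eps_t)$, the variable $\Pi/\sum_k\phi_k$ is a constant plus $T^{-1/2}\sum_jd_jw_j$, where $d_j=\sum_{t\ge j}g_t\bar\phi_{t-j}$. We have $\max|d_j|\le C_\psi\max|g_t|=O_p(1)$. Let $v^2=T^{-1}\sum d_j^2$. The Berry--Esseen inequality gives, for every $\eta>0$,
\[
P\bigl(|\Pi|\le\eta L_T\,\big|\,(\eps_t)\bigr)\le C(\eta+T^{-1/2}\max|d_j|)/v .
\]
It remains to show that $1/v=O_p(1)$.

Let $F_m=\sum_{k\le m}\bar\phi_k$. Then $|F_m|\le C_\psi$, $|F_m-F_{m-1}|\le C_\psi/m$ and $F_{T-1}=1$. By the Arzel\`a--Ascoli theorem, along a subsequence $F_{\lfloor Tu\rfloor}$ converges on $(0,1)$, pointwise and in $L^1$, to a bounded continuous function $f$ with $f(1-)=1$. Moreover $g_{\lceil Tr\rceil}\Rightarrow g(r)=(r-r_0)J(r)^2$, where $r_0=\int rJ^2/\int J^2<1$. Hence
\[
v\ge\max_n\Bigl|\frac1T\sum_{j\ge n}d_j\Bigr|=\max_n\Bigl|\frac1T\sum_{t\ge n}g_tF_{t-n}\Bigr|\Rightarrow\sup_{0\le s\le1}\Bigl|\int_0^sg(1-s+u)f(u)\,du\Bigr| .
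\]
We use the convolution theorem of Titchmarsh (1926). If $f_1,f_2\in L^1(0,1)$ and $\int_0^sf_1(s-u)f_2(u)\,du=0$ on $(0,1)$, then each $f_i$ vanishes almost everywhere on some $(0,l_i)$, with $l_1+l_2\ge1$. Take $f_1=g(1-\cdot)$ and $f_2=f$. Almost surely, $f_1$ is continuous with $f_1(0)>0$, which forces $l_1=0$. Since $f$ is nonzero near one, the supremum above is almost surely positive. Thus $1/v=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(i) Under $\mathrm H_0$ we have $T(\hat\beta-\beta)=O_p(1)$ and $\hat\sigma_y\pto1$. First replace $\hat\sigma_x$ and $\hat\sigma_y$ by one. Then $\tilde z_t(\beta)=\eps_{y,t}$ and all instruments are predictable. By Lemma \ref{l2} and a union bound, with probability at least $1-\alpha/2$,
\[
M_i(a,\beta)^2\le\tau(V_i(a,\beta),\alpha\pi_a/12)\ \text{ for all }a,i,\qquad\max_nN_n(\beta)^2\le\tau(V^0,\alpha/4),
\]
where $V^0=T^{-1}\sum X_t^2(\eps_{y,t}^2+2)/3=Q_2+o_p(1)$. Restoring the estimated scales multiplies every $M_i$, $V_i$ and $N_n$ by $1+o_p(1)$, uniformly in $a$ and $n$. Moreover $\tau(rV,\alpha')/\tau(V,\alpha')\to1$ as $r\to1$, uniformly in $V\ge0$ and $\alpha'\le1/4$. Since $\lambda>1$, we get $P(\beta\notin\mathcal B_T)\le\alpha/2+o(1)$.

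Let $\eta_t$ be the standardized version of $\eps_{y,t}^2$, and let $M=T^{-1/2}\sum(1,X_t,X_t^2)'\eta_t=O_p(1)$. By \eqref{basic} and Lemma \ref{l1}, replacing $\hat z_t$ by $\eps_{y,t}$ and $\Delta x_t$ by $\eps_{x,t}$ changes $Y_p(e_0,\hat\beta)$ and $Y^x_p(e_0,\hat\beta)$ by $O_p(T^{-1/2})$. Also $\hat v\pto\mathrm{Var}(\eps_{y,t}^2)$ in \eqref{wald}. Projection on three regressors explains at least as much as projection on the two demeaned ones. Therefore
\[
\Wy\le M'G^{-1}M+o_p(1)\le(1+\kappa\|G^{-1}\|_\op)M'(\kappa I+G)^{-1}M+o_p(1).
\]
The matrix $V_T$ that Lemma \ref{l2} associates with $M$ is $G+o_p(1)$, by Lemma \ref{l1}(ii). Hence $P(\Wy>c_T)\le\alpha/4+o(1)$. The same argument with $\eps_{y,t}\eps_{x,t}$ applies to $\Wx$.

(ii) If the test accepts, then $\Wy\le c_T$ and there is some $b\in\mathcal B_T$. We have $N_n(\hat\beta)=N_n(b)-N_T(b)\sum_{t\le n}X_t^2/\sum_{t\le T}X_t^2$. So $\LM\le4\lambda\tau(\hat Q,\alpha/4)/\hat Q$. Let $C_T$ be the sum of the two bounds.
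\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $\mu=\sqrt T\omega$, so that $\sqrt T\mu\to\infty$. By \eqref{basic}, Lemma \ref{l1} and $\E s_t=0$, we have $\sqrt T(\hat\beta-\beta)=o_p(\mu)$. Fix $k\ge0$, and let $b$ range over a set on which $\delta=o_p(\mu)$ uniformly. Substitute \eqref{basic} into $Y_p(e_k,b)$ and $Y_p^x(e_k,b)$.

The centered products of two errors are m.d.s.\ and contribute $O_p(1)=o_p(\sqrt T\mu)$. To the products that contain $s$ we apply the ergodic part of Lemma \ref{l1}(ii). Here we use $\max_t|X_t-X_{t-k}|=o_p(1)$, and $\E[\eps_{y,t}s_{t-k}]=0$ for $k\ge1$. The terms in $\delta$ and $c_x$ are bounded by the Cauchy--Schwarz inequality. This yields \eqref{form} with $R+R^x=o_p(\sqrt T(\mu+\mu^2))$ and
\[
\theta_1=\sqrt T\mu(1+1\{k=0\})\E[s_t\eps_{y,t-k}],\quad\theta_2=\sqrt T\mu^2\E[s_ts_{t-k}],\quad\theta_3=\sqrt T\mu\,\E[s_t\eps_{x,t-k}].
\]

If $\mu$ is bounded away from zero, take $k=0$. Then $\theta_2=\sqrt T\mu^2$ and $v_y=O_p(\mu^4)$, so Lemma \ref{l3} gives $\Wy\pto\infty$.

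Otherwise we may assume $\mu\to0$, so that $\hat\sigma_y\pto1$ and $v_y+v_x=O_p(1)$. Take the lag $k$ from the hypothesis. Then $|\theta|\asymp\sqrt T\mu\to\infty$ and $R+R^x=o_p(|\theta|)$. If $k=0$, Lemma \ref{l3} gives $\max(\Wy,\Wx)\pto\infty$.

If $k\ge1$, the expansion holds uniformly on $\mathcal B_T$ by Lemma \ref{l1}(i). On that set $V_i(e_k,b)=O_p(1)$, and $\pi_{e_k}$ is bounded away from zero. The definition of $\mathcal B_T$ then gives $M_i(e_k,b)=O_p(1)$ there. By Lemma \ref{l3}, a nonempty $\mathcal B_T$ implies $|\theta|\le O_p(1)+o_p(|\theta|)$. The probability of this tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(i) Write $\eps_{y,t}=\sigma_{xy}\eps_{x,t}+\sigma_vv_t$, with $v_t$ standard normal and independent of the predictor. Then $\eps_{\beta,t}=w_t+\varrho_1\eps_{x,t}+\varrho_2v_t$ for some $\varrho_1,\varrho_2$ with $|\varrho_1|+|\varrho_2|\le C|\varrho|$. The law of $x=(x_1,\dots,x_T)$ is the same under both hypotheses.

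Put $\Xi=\sigma_v^{-1}\mathrm{diag}(X_t)\Phi$. Given $x$, the vector with entries $(y_t-\beta x_{t-1}-\sigma_{xy}\eps_{x,t})/\sigma_v$ is $N(0,I)$ under the null. Under the alternative it is $N(m,S)$, where
\begin{equation}\label{gauss}
m=\varrho_1\Xi\eps_x,\qquad S=I+\Delta,\qquad\Delta=\varrho_2(\Xi+\Xi')+(1+\varrho_2^2)\Xi\Xi'.
\end{equation}
For every vector $u$,
\[
u'Su=\|u+\varrho_2\Xi'u\|_2^2+\|\Xi'u\|_2^2\ge\|u\|_2^2/(1+\varrho_2^2).
\]
Since $1/l-1+\log l\le(l-1)^2/l$ for $l>0$, the Kullback--Leibler divergence of the null law $P_0$ from the alternative $P_1$ satisfies
\[
\mathrm{KL}(P_0\|P_1)=\tfrac12\E\bigl[\mathrm{tr}(S^{-1}-I)+\log\det S+m'S^{-1}m\bigr]\le C\,\E\bigl[\|\Delta\|_F^2+\|m\|_2^2\bigr].
\]
Adding presample innovations to a moving average increases its covariance matrix. So $0\le\Phi\Phi'\le(\gamma_{|s-t|})_{s,t}$ in the semidefinite order, and $\|\Phi\Phi'\|_F^2\le2T\|\gamma\|_2^2$. Also $\|\Phi\|_F^2\le T\|\phi\|_2^2$, $\E\max X_t^4\le C$ and $\E[X_t^2(\phi*\eps_x)_t^2]\le C\|\phi\|_2^2$. Hence $\E[\|\Delta\|_F^2+\|m\|_2^2]\le CK_T$.

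Pinsker's inequality gives the first bound. For the second, apply the data processing inequality to the decision of the test. If its power is $\varpi$, this gives $(1-\alpha)\log\{1/(1-\varpi)\}-\log2\le CK_T$.

(ii) By Lemma \ref{l6} and Theorem \ref{t1}(ii), we may assume $L_T=O(1+\|\phi\|_2)$. Assumption \ref{a3}(i) then gives $\nu=O(1+\|\phi\|_2)$. Lemmas \ref{l3} and \ref{l5} with $a=e_0$ yield
\begin{equation}\label{lagzero}
|\theta_1|+|\theta_2|\le O_p(\nu^2)\bigl(1+\sqrt{\Wy}\bigr),\qquad|\theta|\le O_p(\nu^2)\bigl(1+\sqrt{\Wy}+\sqrt{\Wx}\bigr).
\end{equation}
Here $\theta_2\ge\sqrt T\|\phi\|_2^2$. So $\Wy\pto\infty$ if $\|\phi\|_2$ is bounded away from zero.

We may therefore assume $\|\phi\|_2\to0$. Then $\nu=O(1)$, $L_T=O(1)$ and $\hat\sigma_y\pto1$. If $K_T(e_0)\to\infty$, \eqref{lagzero} gives $\max(\Wy,\Wx)\pto\infty$.

In the remaining case there are filters $a=a_T\in\mathcal A_T$ with $K_T(a)/\log(3/\pi_a)\to\infty$. By Lemma \ref{l1}(i), Lemma \ref{l5} applies uniformly on $\mathcal B_T$. Its fourth-moment bounds, for $a$ and for $e_0$, give $V_i(a,b)=O_p(1)$ on that set. Hence $M_i(a,b)^2=O_p(\log(3/\pi_a))$ there. By Lemma \ref{l3}, a nonempty $\mathcal B_T$ implies
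\[
|\theta|\le O_p\bigl(\sqrt{\log(3/\pi_a)}\bigr)+o_p(|\theta|),
\]
where now $|\theta|^2\asymp K_T(a)$. The probability of this tends to zero.

(iii) The two filters $a^1,a^2$ satisfy $K_T\le K_T(e_0)+K_T(a^1)+K_T(a^2)\le CD_T$, so (ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
For $a=e_0$ we have $K_T^S\asymp L_T^4+\theta_1^2+\theta_2^2$.

(i) As in the preceding proof, along a subsequence either $\LM$ diverges, or $\Wy$ diverges, or $\nu=O(1)$. In the last case $|\theta_1|+|\theta_2|\to\infty$, and \eqref{lagzero} gives $\Wy\pto\infty$.

(ii) Now $\|\phi\|_*$, $\theta_1$ and $\theta_2$ tend to zero. By Lemma \ref{l4}(ii), used as in Lemma \ref{l5}, the terms of $Y_p(e_0,\beta)$ that contain $\phi$ are $O_p(|\theta_1|+|\theta_2|+\|\phi\|_*)=o_p(1)$. With $\hat\delta=\sqrt T(\hat\beta-\beta)=O_p(T^{-1/2})$, Lemma \ref{l4}(i) gives
\[
Y_p(e_0,\hat\beta)-Y_p(e_0,\beta)=T^{-1/2}\sum_t\{\hat\delta^2X_t^{p+2}-2\hat\delta X_t^{p+1}z_t(\beta)\}=o_p(1).
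\]
Moreover $T^{-1}\sum(\hat z_t-\eps_{y,t})^4=o_p(1)$, so $\hat\sigma_y$ and $\hat v$ have their null limits. The claim for $\Wy$ follows from \eqref{wald}.

By Lemma \ref{l4}(i), $T^{-1/2}\sum_{t\le n}X_t^2(\phi*\eps_\beta)_t$ is $o_p(1)$ both at $n=T$ and in mean square over $n$. This proves the claim for $\LM$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
We show that $D_T\to\infty$ in each case. Write $\gamma=T\omega^2\gamma^\psi$, so that
\[
K_T=T^2\omega^2|\varrho|^2\|\psi\|_2^2+T^3\omega^4\|\gamma^\psi\|_2^2=:K'+K''.
\]

(i) For $d>0$ we have $L_T\asymp\omega T^{1/2+d}$. Consider $K'$ first.
\begin{itemize}
\item If $d<1/2$, then $\|\psi\|_2\asymp|\psi_0|$, so $K'\le CK_T(e_0)$.
\item If $d=1/2$, then $\|\psi\|_2^2\asymp\log T\asymp\ip{a^*}\psi^2$, so $K'\le CK_T(a^*)$.
\item If $d>1/2$, then $\|\psi\|_2^2\asymp T^{2d-1}$, so $K'\le CL_T^2$.
\end{itemize}
For $K''$ we use Young's inequality $\|\gamma^\psi\|_2\le\|\psi\|_{4/3}^2$.
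\begin{itemize}
\item If $d<1/4$, then $\|\gamma^\psi\|_2\asymp1\asymp\gamma_0^\psi$, so $K''\le CK_T(e_0)$.
\item If $d=1/4$, comparison with $\sum_{l<T-k}(l+1)^{-3/4}(l+k+1)^{-3/4}$ shows that $\gamma_k^\psi\le C(k+1)^{-1/2}$ for all $k$, with a matching lower bound for $k<T/2$. Thus $\|\gamma^\psi\|_2^2\asymp\log T\asymp\ip{a^*}{\gamma^\psi}^2$, so $K''\le CK_T(a^*)$.
\item If $d>1/4$, then $\|\gamma^\psi\|_2^2\le CT^{4d-1}$, so $K''\le CL_T^4$. Conversely, $L_T^4=(\sum_{|k|<T}\gamma_{|k|})^2\le4K''$.
\end{itemize}
Since $\pi_{a^*}=1/3$, we obtain $K_T\le C(1+D_T)$.

(ii) Here $\|\psi\|_1\asymp\|\psi\|_2^2\asymp h$ and $\gamma_k^\psi\le h(1-1/h)^k$. Also $\psi_k\asymp1$ and $\gamma_k^\psi\asymp h$ for $k\le h/4$. Hence
\begin{equation}\label{ar}
K_T\asymp T^2\omega^2|\varrho|^2h+T^3\omega^4h^3 .
\end{equation}
If $h\le8$, then $K_T\le CK_T(e_0)$. Otherwise choose $j$ with $h/8<2^j\le h/4$. Then $\ip{a^{(j)}}\psi^2\asymp h$ and $\ip{a^{(j)}}{\gamma^\psi}^2\asymp h^3$, so $K_T(a^{(j)})\asymp K_T$. Since $\min(j,j_T-j)\le\log_2(8\min(h,T/h))$, we have $\log(3/\pi_{a^{(j)}})\le C\log\log(16\min(h,T/h))$.

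(iii) Let $v$ be $\sqrt T|\varrho|\phi$ or $\sqrt T\gamma$. Both are nonnegative and nonincreasing, and $v_0^2\le D_T$. For $2^j\le k<2^{j+1}$ we have $\sqrt kv_k\le\sqrt2\ip{a^{(j)}}v\le C\sqrt{D_T\log\log T}$. Therefore
\[
\sum_{k\ge1}v_k^2\le\max_{k\ge1}(\sqrt kv_k)\cdot C\sqrt{\log T}\,\ip{a^*}v\le CD_T\sqrt{\log T\log\log T}.
\]
Adding the two choices of $v$ gives $K_T\le CD_T\sqrt{\log T\log\log T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
Let $n=\lfloor\sqrt{\log H}/2\rfloor$, so that $k_T=o(\log n)$. For $j=1,\dots,n$, put $h_j=\exp(2nj)\min\mathcal H_T$. These points lie in $\mathcal H_T$ and satisfy
\[
h_j/T\le H^{-1/2}\le\exp(-2n^2),\qquad \rho_{ij}:=\frac{\min(h_i,h_j)}{\sqrt{h_ih_j}}=\exp(-n|i-j|).
\]
Let $\phi^j$, $\gamma^j$, $m_j$, $\Delta_j$ and $S_j$ be the quantities in \eqref{K} and \eqref{gauss} under $P_{h_j}$. By \eqref{ar},
\begin{equation}\label{entry}
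|\varrho|\phi_k^j+\gamma_k^j\le C\Bigl(\frac{k_T}{Th_j}\Bigr)^{1/2}(1-1/h_j)^k,\qquad\|\phi^j\|_*^4\le Ck_Th_j/T .
\end{equation}

Fix $B$. On $\mathcal E_B$, the $(s,t)$ entry of $\Delta_j$ obeys the first bound in \eqref{entry}, in absolute value, with $k=|s-t|$. Summing entries gives
\begin{equation}\label{delta}
\|\Delta_j\|_\op\le C\sqrt{k_T}\exp(-n^2),\qquad|\mathrm{tr}(\Delta_i\Delta_j)|\le Ck_T\rho_{ij}.
\end{equation}
Next, $m_i'm_j=\varrho_1^2\sigma_v^{-2}\sum_tX_t^2(\phi^i*\eps_x)_t(\phi^j*\eps_x)_t$. Apply Lemma \ref{l4}(ii) with $a=\phi^j/\|\phi^j\|_2$, $\phi=\phi^i$ and $\chi=e_0$. For $i\ne j$, \eqref{entry} then gives
\[
\E_B|m_i'm_j|\le C|\varrho|^2\bigl(T\ip{\phi^i}{\phi^j}+\sqrt T\|\phi^j\|_2\|\phi^i\|_*\bigr)\le Ck_T\exp(-n)+Ck_T^{3/4}\exp(-n^2/2).
\]
By a union bound, $\max_{i\ne j}|m_i'm_j|\le1/n$ on $\mathcal E_B$, outside an event of probability $o(1)$. Since $\E\|m_j\|_2^2\le Ck_T$, Markov's inequality shows that the set $\mathcal J=\{j:\|m_j\|_2^2\le\frac12\log n\}$ satisfies $|\mathcal J|/n\pto1$. This set and these events depend only on $x$.

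Let $\Lambda_j$ be the likelihood ratio of $N(m_j,S_j)$ to $N(0,I)$. Put $O=S_i^{-1}+S_j^{-1}-I$ and $u=S_i^{-1}m_i+S_j^{-1}m_j$. On $\mathcal E_B$, the matrix $O$ is positive definite for large $T$, and $S_iOS_j=I-\Delta_i\Delta_j$. A Gaussian integral gives
\begin{align*}
\log\E_0[\Lambda_i\Lambda_j|x]&=-\tfrac12\log\det(I-\Delta_i\Delta_j)+\tfrac12\bigl(u'O^{-1}u-m_i'S_i^{-1}m_i-m_j'S_j^{-1}m_j\bigr)\\
&=\tfrac12\mathrm{tr}(\Delta_i\Delta_j)+m_i'm_j+r_{ij},
\end{align*}
where $\E_0$ is the null expectation and
\[
|r_{ij}|\le C\max_l\|\Delta_l\|_\op\bigl(\|\Delta_i\|_F^2+\|m_i\|_2^2+\|m_j\|_2^2\bigr).
\]
By \eqref{delta}, $r_{ij}\to0$ uniformly over $i,j\in\mathcal J$. On the events above, the average $\bar\Lambda=|\mathcal J|^{-1}\sum_{j\in\mathcal J}\Lambda_j$ therefore satisfies
\[
\E_0[\bar\Lambda^2|x]\le\exp(o(1))+|\mathcal J|^{-1}\sqrt n\exp(Ck_T+o(1))=1+o_p(1).
\]
Since $\E_0[\bar\Lambda|x]=1$, it follows that $\E_0[|\bar\Lambda-1|\,|\,x]=o_p(1)$ there. For any test,
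\[
\frac1n\sum_jP_{h_j}(\text{reject}\,|\,x)\le P_0(\text{reject}\,|\,x)+\E_0\bigl[|\bar\Lambda-1|\,\big|\,x\bigr]+1-|\mathcal J|/n .
\]
Integrate over $x$, whose law is the same under all hypotheses. This gives
\[
\min_jP_{h_j}(\text{reject})\le\alpha+P(\mathcal E_B^c)+o(1).
\]
Letting $T\to\infty$ and then $B\to\infty$ completes the proof.
\end{proof}

\end{document}
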